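\documentclass{amsart}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\supp}{supp}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cD}{\mathcal D}
\newcommand{\cO}{\mathcal O}
\newcommand{\cP}{\mathcal P}
\newcommand{\bE}{{\bf E}}
\newcommand{\bH}{{\bf H}}
\newcommand{\wk}{\rightharpoonup}

\title[Stochastic Maxwell equation on Lipschitz domains]{Exact controllability of the stochastic Maxwell equation on Lipschitz domains: control time and the longest chord}
\author{Claude}
\date{Autonomous unpublished manuscript}

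\begin{document}

\begin{abstract}
We study the stochastic Maxwell equations on a bounded Lipschitz domain $G\subset\R^3$, with a square integrable control on the whole boundary and two controls in the diffusion terms. The conductivity and the multiplicative noise coefficient are bounded adapted processes independent of the space variable. The states are solenoidal finite energy fields with zero flux through each boundary component. We prove exact controllability in every time greater than the length of the longest segment in $\overline G$. For a smooth deterministic conductivity, controllability fails in every time smaller than the length of some segment in $G$. In that case the threshold is therefore optimal for convex and for strictly star-shaped domains, and an example shows that controllability can fail at the threshold itself. The proof rests on a propagation theorem for waves with vanishingly small Cauchy data on a Lipschitz boundary.
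\end{abstract}

\maketitle

\noindent{\bf Keywords.} Stochastic Maxwell equations, exact controllability, minimal time, Lipschitz domain, defect measure.

\section{Introduction}

The electromagnetic field in a cavity can be steered from the wall, and a basic question is how long this takes. In the deterministic case, Lagnese \cite{La} and Komornik \cite{Ko} obtained boundary controllability by multipliers; Komornik's time is optimal for a ball. Heterogeneous media and nonsmooth domains are treated in \cite{Ni}, and topological obstructions in \cite{We}. Russell's method \cite{Ru} works for times above the diameter, but its control is the trace of a free wave, which need not be square integrable for finite energy fields. On smooth domains, Phung \cite{Ph} proved controllability under the geometric control condition of Bardos, Lebeau and Rauch \cite{BLR}. For the scalar wave equation, that condition has been extended to $C^3$ and $C^2$ boundaries \cite{Bu,BDL}.

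For stochastic equations we refer to \cite{LZ}, and to \cite{LLWY} for first order hyperbolic systems. L\"u and Wang \cite{LW} recently showed how to lift samplewise deterministic controls to adapted ones when the control operator is bounded on the state space. The work closest to ours is that of Sun, Wang and Yu \cite{SWY}. They prove exact controllability of the stochastic Maxwell equation without lower order terms, assuming that $G$ has a $C^1$ boundary $\Gamma$ with outer normal $\nu$, that $0\in G$, and that
\begin{equation}\label{old}
x\cdot\nu\ge0\ \text{ on }\Gamma,\qquad |x|\le M\ \text{ in }G,\qquad T>18(2M^2+1).
\end{equation}
They leave the optimal time open \cite[Remark 2.7]{SWY}.

From now on $G\subset\R^3$ is any bounded Lipschitz domain, $Q=G\times(0,T)$ and $\Sigma=\Gamma\times(0,T)$. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(G)$, for scalar and vector functions alike. Let $W$ be a one-dimensional Brownian motion on a complete probability space $(\Omega,\mathcal F,\mathbb P)$, with augmented natural filtration $\F=\{\mathcal F_t\}$. The spaces $L^2_{\F}$, $L^\infty_{\F}$, $C_{\F}$ of adapted processes are those of \cite{LZ}. Given $a,b\in L^\infty_{\F}(0,T;\R)$, consider
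\begin{equation}\label{sys}
\begin{cases}
d\bE-\curl\bH\,dt=a\bE\,dt+(b\bE+f)\,dW&\text{in }Q,\\
d\bH+\curl\bE\,dt=g\,dW&\text{in }Q,\\
\dv\bE=\dv\bH=0&\text{in }Q,\\
\bE\times\nu=u&\text{on }\Sigma,\\
(\bE,\bH)(0)=(\bE_0,\bH_0)&\text{in }G.
\end{cases}
\end{equation}
Here $f,g,u$ are the controls and $-a$ is a random conductivity. The system of \cite{SWY} is the case $a=b=0$. For $S\subset\R^3$, put
\[
\ell(S)=\sup\{|x-x'|:\ \text{the segment }[x,x']\text{ lies in }S\}.
\]

Two difficulties stand in the way of a sharp time. First, a Lipschitz boundary carries neither a law of reflection nor a tangential pseudodifferential calculus. Multipliers remain available, but the radial multiplier measures the size of a circumscribed ball rather than $\ell(\overline G)$. Second, for random $a$ the problem does not reduce to a deterministic one by taking expectations, and the boundary control operator is unbounded in the energy space.

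Our results are the following.
\begin{itemize}
\item System \eqref{sys} is exactly controllable for every $T>\ell(\overline G)$, in the space of solenoidal $L^2$ fields with zero flux through each component of $\Gamma$ (Theorem \ref{main}). Star-shapedness is not needed. For the unit ball, the bound $54$ in \eqref{old} becomes $2$.
\item If $a$ is smooth and deterministic, controllability fails for $T<\ell(G)$, and for one convex domain it fails at $T=\ell(\overline G)$ (Theorem \ref{neg}). For such $a$, this determines the minimal time whenever $\ell(G)=\ell(\overline G)$, in particular for convex and for strictly star-shaped domains.
\item The main tool says that high frequency waves whose Cauchy data on a Lipschitz boundary tend to zero travel along straight lines, even where they touch the boundary (Proposition \ref{prop}). We approximate such a wave both by a Dirichlet solution and by an impedance solution, and compare their Rellich identities. The comparison shows that the class of these waves is stable under $\partial_{x_j}\partial_t^{-1}$, and this replaces the pseudodifferential calculus at the boundary.
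\end{itemize}
For smooth $G$ and $a=0$, the time $\ell(\overline G)$ is the one given by the geometric control condition, and we claim no novelty for it in that case. For Lipschitz or $C^1$ domains we know of no earlier proof, even for the deterministic equations.

Section 2 fixes the setting and states the main theorem. Section 3 derives the propagation result from a pointwise identity. Section 4 proves the observability estimate, and Section 5 proves the positive and negative controllability results.

\section{Problem formulation}

Let $H(\curl)$ be the space of $L^2(G)^3$ fields with square integrable curl. The tangential trace is defined by
\begin{equation}\label{green}
(\curl y,\psi)-(y,\curl\psi)=\int_\Gamma(\nu\times y)\cdot\psi\,d\Gamma,\qquad\psi\in H^1(G)^3,
\end{equation}
and $H_0(\curl)$ is its kernel. Set
\begin{gather*}
N=\{y\in H_0(\curl):\curl y=0\},\qquad J=N^\perp,\qquad J_2=(\nabla H^1(G))^\perp,\\
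V=\{y\in J\cap H(\curl):\nu\times y\in L^2(\Gamma)^3\},\qquad V_0=J\cap H_0(\curl),
\end{gather*}
where the orthogonal complements are taken in $L^2(G)^3$ and $V,V_0$ carry their graph norms. The space $N$ consists of the gradients of the $H^1$ functions that are constant on each component of $\Gamma$. Hence $J$ consists of the solenoidal fields with zero flux through each component, and $J_2\subset J$ of the solenoidal fields with $\nu\cdot y=0$. We have $\curl H(\curl)\subset J$ and $\curl V_0\subset J_2$. Let $\Pi$ be the orthogonal projection onto $J_2$; then $\curl\Pi y=\curl y$.

We use two known facts. By Costabel's theorem \cite{Co}, if $y$, $\dv y$, $\curl y$ are in $L^2(G)$ and one of $\nu\times y$, $\nu\cdot y$ is in $L^2(\Gamma)$, then so is the other and $y\in H^{1/2}(G)^3$, with the corresponding estimates. (This statement is local, so it needs no topological assumption.) Also, the curl has a bounded linear right inverse from $J$ into the solenoidal fields of $H^1(G)^3$; see \cite[Section 3]{ABDG}.

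\begin{lemma}\label{comp}
The embedding $V\subset L^2(G)^3$ is compact. Moreover $J_2\cap H(\curl)\subset V$, and $y\mapsto\nu\times y$ is compact from $J_2\cap H(\curl)$ to $L^2(\Gamma)^3$.
\end{lemma}

\begin{proof}
Only the compactness of the trace is not immediate from Costabel's theorem. Let $y_n\wk0$ in $J_2\cap H(\curl)$. Choose solenoidal $w_n\wk0$ in $H^1(G)^3$ with $\curl w_n=\curl y_n$. Then $w_n\to0$ in $L^2(\Gamma)^3$. The field $y_n-w_n$ has zero curl and divergence and tends to $0$ in $L^2(G)^3$, and its normal trace $-\nu\cdot w_n$ tends to $0$ in $L^2(\Gamma)$. By Costabel's estimate, so does its tangential trace.
\end{proof}

Put $\cH=J\times J$ and $\cD=V_0\times V$. Define
\[
A(z,y)=(\curl y,-\curl z),\qquad D(A)=V_0\times(J\cap H(\curl)),\qquad \Lambda(z,y)=(z,0).
\]
The operator $A$ is skew-adjoint in $\cH$. By Lemma \ref{comp}, $\cD$ is the topological direct sum of $D(A)\cap(J\times J_2)$, which is invariant under $e^{tA}$, and of $\{0\}\times(V\cap\nabla H^1(G))$, on which $e^{tA}$ is the identity. So $e^{tA}$ is a $C_0$-group on $\cD$. The space $V_0$ contains the projections onto $J$ of all test fields, so $\cD$ is dense in $\cH$. Thus $\cD\subset\cH\subset\cD'$, and the group extends to $\cD'$ by duality.

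For $s\in(0,T]$ and $\Phi_s\in L^2_{\mathcal F_s}(\Omega;\cD)$, consider the backward equation for $\Phi=(z,y)$ and $\Psi=(Z,Y)$:
\begin{equation}\label{adj}
\begin{cases}
dz=(\curl y-az-bZ)\,dt+Z\,dW&\text{in }G\times(0,s),\\
dy=-\curl z\,dt+Y\,dW&\text{in }G\times(0,s),\\
\nu\times z=0&\text{on }\Gamma\times(0,s),\\
\Phi(s)=\Phi_s .
\end{cases}
\end{equation}
Since $\Lambda$ is bounded on $\cD$, it has a unique mild solution in $L^2_{\F}(\Omega;C([0,s];\cD))\times L^2_{\F}(0,s;\cD)$; see \cite[Chapter 4]{LZ}. As $\cD\subset D(A)$, this is a strong solution in $\cH$. Note that $\Phi(0)$ is deterministic.

Let $L^2_{\tan}(\Gamma)$ be the space of tangential $L^2$ fields and $y_{\tan}=(\nu\times y)\times\nu$. The controls are taken in
\[
\mathcal U=L^2_{\F}\big(0,T;J\times J\times L^2_{\tan}(\Gamma)\big).
\]

\begin{definition}
Let $X_0=(\bE_0,\bH_0)\in\cH$ and $(f,g,u)\in\mathcal U$. A process $X=(\bE,\bH)\in C_{\F}([0,T];L^2(\Omega;\cD'))$ is a transposition solution of \eqref{sys} if, for every $s$ and every solution of \eqref{adj},
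\begin{equation}\label{dual}
\E\langle X(s),\Phi_s\rangle-(X_0,\Phi(0))=\E\int_0^s\Big[(f,Z)+(g,Y)+\int_\Gamma u\cdot y_{\tan}\,d\Gamma\Big]dt .
\end{equation}
\end{definition}

Uniqueness is clear. For existence, define the bounded operator $B:L^2_{\tan}(\Gamma)\to\cD'$ by $\langle Bu,(z,y)\rangle=\int_\Gamma u\cdot y_{\tan}\,d\Gamma$. The mild solution in $\cD'$ of
\[
dX=(AX+a\Lambda X+Bu)\,dt+\big(b\Lambda X+(f,g)\big)\,dW,\qquad X(0)=X_0,
\]
satisfies \eqref{dual}, by the usual duality between forward and backward equations \cite{LZ}.

\begin{definition}
System \eqref{sys} is exactly controllable at time $T$ if, for all $X_0\in\cH$ and $X_T\in L^2_{\mathcal F_T}(\Omega;\cH)$, some $(f,g,u)\in\mathcal U$ gives $X(T)=X_T$ a.s.
\end{definition}

\begin{theorem}\label{main}
Let $G$ be a bounded Lipschitz domain, $a,b\in L^\infty_{\F}(0,T;\R)$ and $T>\ell(\overline G)$. Then \eqref{sys} is exactly controllable at time $T$, with controls satisfying
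\[
\|(f,g,u)\|_{\mathcal U}^2\le C\big(\|X_0\|^2+\E\|X_T\|^2\big),
\]
where $C$ does not depend on $X_0$ and $X_T$.
\end{theorem}

\begin{remark}
Under \eqref{old} we have $\ell(\overline G)\le2M<18(2M^2+1)$. Also $\Gamma$ is connected, since a bounded component $O$ of $\R^3\setminus\overline G$ would give $\int_{\partial O}x\cdot\nu\,d\Gamma=-3|O|<0$. Hence $\cH$ contains all pairs of solenoidal $L^2$ fields, and in particular all the data allowed in \cite[Theorem 2.6]{SWY}. Unlike \cite{SWY}, we do not impose $\nu\cdot y=0$ on the test fields, so the target is reached including the gradient part of $\bH$. At intermediate times we only assert $X(t)\in\cD'$. The $H(\curl)$ regularity stated in \cite{SWY} is not available for general $L^2$ controls.
\end{remark}

\begin{remark}\label{geo}
If $\lambda\overline G\subset G$ for all $\lambda\in(0,1)$, then $\ell(G)=\ell(\overline G)$. After a translation this covers convex domains, for which $\ell(G)$ is the diameter, and $C^1$ domains with $x\cdot\nu>0$. Equality also holds for the shell $r<|x|<R$, with value $2\sqrt{R^2-r^2}$. In all these cases, for smooth deterministic $a$, Theorems \ref{main} and \ref{neg} show that $\ell(G)$ is the infimum of the control times. For a regular tetrahedron of edge $1$ it equals $1$, while the circumscribed ball has diameter $\sqrt{3/2}$.
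\end{remark}

\begin{remark}
We do not decide the range $\ell(G)\le T\le\ell(\overline G)$ in general. Nor do we treat coefficients depending on $x$, or a control acting on only part of $\Gamma$.
\end{remark}

For a solution of \eqref{adj} with $s=T$, write
\[
\cO(\Phi)^2=\E\int_\Sigma|\nu\times y|^2\,d\Gamma dt+\E\int_Q\big(|Y|^2+|Z|^2\big)\,dxdt .
\]
Theorem \ref{main} will follow by duality from the next estimate.

\begin{theorem}\label{obs}
Under the assumptions of Theorem \ref{main}, there is $C>0$ such that every solution of \eqref{adj} with $s=T$ satisfies
\[
\|\Phi(0)\|^2+\E\|\Phi(T)\|^2\le C\,\cO(\Phi)^2 .
\]
\end{theorem}

\section{A pointwise identity and propagation at a Lipschitz boundary}

This section is deterministic and scalar. Let $I=(t_0,t_1)$ be bounded, $Q_I=G\times I$, $\Sigma_I=\Gamma\times I$ and $\Box=\partial_t^2-\Delta$. We omit the measures in integrals over these sets.

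We start from the classical energy and Rellich identities. For a smooth function $p$ and a smooth vector field $m(x,t)$, the product rule gives
\begin{align*}
p_t\,\Box p&=\partial_t\mathcal E(p)-\dv(p_t\nabla p),\qquad \mathcal E(p)=\tfrac12(p_t^2+|\nabla p|^2),\\
(m\cdot\nabla p)\,\Box p&=\partial_t(p_t\,m\cdot\nabla p)-\dv\big[(m\cdot\nabla p)\nabla p+\tfrac12(p_t^2-|\nabla p|^2)m\big]+K_m(p),
\end{align*}
where
\[
K_m(p)=\tfrac12(\dv m)(p_t^2-|\nabla p|^2)+\sum_{j,k}\partial_jm_k\,\partial_jp\,\partial_kp-p_t\,m_t\cdot\nabla p .
\]
To integrate them on a Lipschitz domain, introduce the space
\[
\cP=\{p\in H^1(G):\ \Delta p\in L^2(G),\ \partial_\nu p\in L^2(\Gamma),\ p|_\Gamma\in H^1(\Gamma)\}
\]
with its natural norm. By a theorem of Ne\v cas \cite[Theorem 4.24]{Mc}, either of the two boundary conditions in this definition follows from the remaining conditions, with an estimate. Moreover $C^\infty(\overline G)$ is dense in $\cP$; see \cite{CD} and \cite[Appendix A]{MS}. On $\Gamma$ we read $\nabla p$ as $\nabla_\Gamma p+\nu\,\partial_\nu p$. Integration and density give the following lemma.

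\begin{lemma}\label{ident}
Let $p\in C^2(\overline I;\cP)$ and $\phi\in C_c^\infty(\R^3\times I)$, and let $\psi\in H^1(Q_I)$ vanish near $t_0$ and $t_1$. Then
\begin{gather}
\int_{Q_I}(\nabla p\cdot\nabla\psi-p_t\psi_t)=\int_{Q_I}\psi\,\Box p+\int_{\Sigma_I}\psi\,\partial_\nu p,\label{G}\\
\int_{Q_I}\big(\mathcal E(p)\phi_t-p_t\nabla p\cdot\nabla\phi\big)=-\int_{Q_I}\phi\,p_t\,\Box p-\int_{\Sigma_I}\phi\,p_t\,\partial_\nu p,\label{En}\\
\begin{split}
&\int_{\Sigma_I}\Big[\tfrac12(m\cdot\nu)\big(|\partial_\nu p|^2+p_t^2-|\nabla_\Gamma p|^2\big)+\partial_\nu p\;m\cdot\nabla_\Gamma p\Big]\\
&\qquad=\big[(p_t,m\cdot\nabla p)\big]_{t_0}^{t_1}+\int_{Q_I}\big(K_m(p)-(m\cdot\nabla p)\Box p\big).
\end{split}\label{Re}
\end{gather}
\end{lemma}

Fix a smooth field $m_0(x)$ with $m_0\cdot\nu\ge1$ a.e.\ on $\Gamma$; see \cite[Lemma 1.5.1.9]{Gr}. Put
\[
\|\varphi\|_*=\|\varphi\|_{H^1(Q_I)}+\|\nabla_{x,t}\varphi\|_{L^2(\Sigma_I)} .
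\]
Let $S_0F$ and $S_1F$ be the finite energy solutions of $\Box p=F$ with zero data at $t_0$, under the respective boundary conditions
\[
p=0\quad\text{(Dirichlet)},\qquad\partial_\nu p+p_t=0\quad\text{(impedance)}.
\]
For $F\in C_c^\infty(I;L^2(G))$, the operators $S_i$ commute with $\partial_t$, so Ne\v cas' theorem gives $S_iF\in C^\infty(\overline I;\cP)$. The energy estimate bounds $\sup_t(\|p\|_{H^1(G)}+\|p_t\|)$ and $\|p_t\|_{L^2(\Sigma_I)}$ by $C\|F\|_{L^2(Q_I)}$. Then \eqref{Re} with $m=m_0$ bounds $\partial_\nu p$ in the Dirichlet case, as in \cite{Li}. In the impedance case it bounds $\nabla_\Gamma p$, by Young's inequality. Thus
\begin{equation}\label{hid}
\|S_iF\|_*\le C\|F\|_{L^2(Q_I)},\qquad i=0,1 .
\end{equation}
By continuity, the traces of $S_iF$, the bound \eqref{hid} and the identities \eqref{G}--\eqref{Re} extend to all $F\in L^2(Q_I)$.

\begin{definition}
A sequence $(w_n)$ is \emph{silent on $I$} if $w_n\wk0$ in $L^2(Q_I)$ and, for some $\varepsilon_n\to0$,
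\begin{equation}\label{sil}
\Big|\int_{Q_I}w_n\,\Box\varphi\Big|\le\varepsilon_n\|\varphi\|_*\qquad\text{for all }\varphi\in C_c^\infty(\R^3\times I).
\end{equation}
\end{definition}

The test functions need not vanish on $\Gamma$. So \eqref{sil} expresses that both Cauchy data of $w_n$ are small, in a weak sense. Silent sequences form a vector space and remain silent on subintervals. By density, \eqref{sil} holds for all $\varphi\in C_c^\infty(I;\cP)$.

The next lemma is the key step.

\begin{lemma}\label{key}
Let $(w_n)$ be silent on $I$ and let $I'\Subset I$ be an open interval. There are $v_n\wk0$ in $H^1(Q_{I'})$, vanishing on $\Sigma_{I'}$, such that:
\begin{itemize}
\item[(a)] $\partial_tv_n-w_n\to0$ in $L^2(Q_{I'})$;
\item[(b)] $(\partial_jv_n)$ is silent on $I'$ for $j=1,2,3$;
\item[(c)] $\int_{Q_{I'}}\big(\mathcal E(v_n)\phi_t-\partial_tv_n\nabla v_n\cdot\nabla\phi\big)=0$ for all $\phi\in C_c^\infty(\R^3\times I')$.
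\end{itemize}
\end{lemma}

\begin{proof}
Take $t_0<t_0'<\inf I'$ and a smooth $\chi(t)$ that vanishes near $t_0$ and equals $1$ on $[t_0',t_1]$. Set
\[
v_n=S_0(2\chi'w_n),\qquad p_n=S_1(2\chi'w_n).
\]
By \eqref{hid}, both sequences are bounded for $\|\cdot\|_*$ and tend weakly to $0$ in $H^1(Q_I)$. They solve the homogeneous wave equation for $t>t_0'$. In particular, (c) follows from \eqref{En}.

\emph{Step 1: both $\partial_tv_n$ and $\partial_tp_n$ approximate $\chi w_n$.} Fix $i\in\{0,1\}$ and $\psi\in C_c^\infty(Q_I)$. Let $\varphi$ solve $\Box\varphi=\psi$ with zero data at $t_1$, with $\varphi=0$ on $\Sigma_I$ if $i=0$, and $\partial_\nu\varphi-\varphi_t=0$ if $i=1$. By time reversal, $\chi\varphi\in C_c^\infty(I;\cP)$ and $\|\chi\varphi\|_*\le C\|\psi\|_{L^2(Q_I)}$. Green's formula gives, for $F\in L^2(Q_I)$,
\[
\int_{Q_I}F\varphi=\int_{Q_I}(S_iF)\psi,\qquad\int_{Q_I}F\varphi_t=\int_{Q_I}(S_iF)\psi_t=-\int_{Q_I}(\partial_tS_iF)\psi .
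\]
Since $\Box(\chi\varphi)=\chi\psi+2\chi'\varphi_t+\chi''\varphi$, testing \eqref{sil} with $\chi\varphi$ and letting $\psi$ vary yields
\[
\big\|\chi w_n-\partial_tS_i(2\chi'w_n)+S_i(\chi''w_n)\big\|_{L^2(Q_I)}\le C\varepsilon_n .
\]
The operator $S_i$ is compact on $L^2(Q_I)$, so $S_i(\chi''w_n)\to0$. Hence $\partial_tv_n-\chi w_n\to0$ and $\partial_tp_n-\chi w_n\to0$ in $L^2(Q_I)$. This proves (a).

\emph{Step 2: the gradients are close.} Let $d_n=p_n-v_n$. Then $\Box d_n=0$ and $\partial_td_n\to0$ in $L^2(Q_I)$. By compactness, $d_n\to0$ in $L^2(Q_I)$ and in $L^2(\Sigma_I)$. Also $\partial_\nu d_n$ is bounded in $L^2(\Sigma_I)$. For $\phi\in C_c^\infty(I)$, identity \eqref{G} with $\psi=\phi d_n$ gives
\[
\int_{Q_I}\phi|\nabla d_n|^2=\int_{Q_I}\big(\phi|\partial_td_n|^2+\phi'd_n\partial_td_n\big)+\int_{\Sigma_I}\phi\,d_n\partial_\nu d_n\to0 .
\]
Thus $\nabla_{x,t}(p_n-v_n)\to0$ in $L^2_{\rm loc}(I;L^2(G))$.

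\emph{Step 3: the normal derivative of $v_n$ is small.} Take $0\le\phi\in C_c^\infty(t_0',t_1)$ with $\phi=1$ on $I'$. Subtracting \eqref{En} for $v_n$ from \eqref{En} for $p_n$, we get
\[
\int_{\Sigma_I}\phi\,|\partial_tp_n|^2=\int_{Q_I}\big(\mathcal E(p_n)-\mathcal E(v_n)\big)\phi'\to0
\]
by Step 2. Now subtract \eqref{Re} for $p_n$ from \eqref{Re} for $v_n$, with $m=\phi m_0$. The boundary conditions give
\begin{align*}
&\frac12\int_{\Sigma_I}\phi\,(m_0\cdot\nu)\big(|\partial_\nu v_n|^2+|\nabla_\Gamma p_n|^2\big)\\
&\qquad=\int_{\Sigma_I}\phi\,\partial_tp_n\big((m_0\cdot\nu)\partial_tp_n-m_0\cdot\nabla_\Gamma p_n\big)+\int_{Q_I}\big(K_m(v_n)-K_m(p_n)\big).
\end{align*}
The first term on the right tends to $0$ by the preceding limit and \eqref{hid}. The second tends to $0$ by Step 2, because $K_m(p)$ is a quadratic form in $\nabla_{x,t}p$. The two squares on the left have the same sign, so $\partial_\nu v_n\to0$ in $L^2(\Sigma_{I'})$.

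Finally, let $\varphi\in C_c^\infty(\R^3\times I')$. Since $v_n=0$ on $\Sigma_I$, identity \eqref{G} with $\psi=\partial_j\varphi$ gives
\[
\int_{Q_{I'}}\partial_jv_n\,\Box\varphi=-\int_{Q_{I'}}v_n\,\Box\partial_j\varphi=-\int_{\Sigma_{I'}}\partial_\nu v_n\,\partial_j\varphi .
\]
This proves (b).
\end{proof}

We recall the defect measures of G\'erard \cite{Ge} and Tartar \cite{Ta}. A weakly null sequence $U_n=(U_n^j)_j$ in $L^2(\R^3\times I)$ has a subsequence with a nonnegative Hermitian matrix of Radon measures $(\mu_{jk})$, in the variables $(x,t)\in\R^3\times I$ and $(\xi,\tau)\in S^3$, such that
\[
\lim_n\big(\sigma(D)(\phi_1U_n^j),\phi_2U_n^k\big)_{L^2(\R^4)}=\int\sigma\,\phi_1\overline{\phi_2}\,d\mu_{jk}
\]
for $\phi_1,\phi_2\in C_c^\infty(\R^3\times I)$ and smooth symbols $\sigma$ homogeneous of degree $0$. If $P_j$ are homogeneous polynomials of degree $l$ and $\sum_jP_j(\partial)U_n^j\to0$ in $H^{-l}_{\rm loc}$, then $\sum_jP_j(\xi,\tau)\mu_{jk}=0$ for each $k$.

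Extend a silent sequence by zero outside $G$. Since $\|\varphi\|_*\le C\|\varphi\|_{H^2}$, we have $\Box w_n\to0$ in $H^{-2}(\R^3\times I)$. So its defect measure is carried by $\{\tau^2=|\xi|^2\}$. We push it forward by $\theta=-\xi/\tau\in S^2$, and denote by $\mathcal M(I)$ the set of all measures on $\R^3\times I\times S^2$ obtained in this way. They are supported in $\{x\in\overline G\}$.

\begin{proposition}\label{prop}
Every $\mu\in\mathcal M(I)$ satisfies $(\partial_t+\theta\cdot\nabla_x)\mu=0$ in $\R^3\times I\times S^2$. If $|I|>\ell(\overline G)$, every silent sequence on $I$ tends to $0$ in $L^2_{\rm loc}(I;L^2(G))$.
\end{proposition}

\begin{proof}
Let $\mu$ come from $(w_n)$, let $I'\Subset I$, and take $v_n$ from Lemma \ref{key}. Let $(\mu_{jk})_{0\le j,k\le3}$ be a defect measure of $U_n=(\partial_tv_n,\nabla v_n)$, extended by zero. By (a), $\mu_{00}$ is the defect measure of $(w_n)$ over $I'$. By (b), all the $\mu_{jk}$ are carried by $\{\tau^2=|\xi|^2\}$. Since $v_n$ vanishes on $\Sigma_{I'}$, we have $\partial_tU_n^j=\partial_jU_n^0$ in all of $\R^3\times I'$. Thus $\tau\mu_{jk}=\xi_j\mu_{0k}$ for $j\ge1$, and by Hermitian symmetry
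\[
\mu_{j0}=\mu_{0j}=-\theta_j\mu_{00},\qquad\mu_{jk}=\theta_j\theta_k\mu_{00}\qquad(1\le j,k\le3).
\]
This has two consequences. First, passing to the limit in (c) gives
\begin{equation}\label{cont}
\int(\phi_t+\theta\cdot\nabla\phi)\,d\mu=0,\qquad\phi\in C_c^\infty(\R^3\times I').
\end{equation}
Second, for $c\in\R$ and $e\in\R^3$, the sequence $cw_n-e\cdot\nabla v_n$ is silent on $I'$, and its measure is $(c+e\cdot\theta)^2\mu$. Hence this measure belongs to $\mathcal M(I')$.

Iterate the second statement along finitely many nested intervals. If $P(\theta)$ is a finite product of squares of affine functions, then $P\mu\in\mathcal M(I')$ for every $I'\Subset I$. Applying \eqref{cont} to $P\mu$, we obtain
\[
\int P(\theta)(\phi_t+\theta\cdot\nabla\phi)\,d\mu=0,\qquad\phi\in C_c^\infty(\R^3\times I).
\]
These products span an algebra that contains $1$ and $4\theta_j=(1+\theta_j)^2-(1-\theta_j)^2$, hence all polynomials. The transport equation follows by density.

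In the coordinates $(x-t\theta,t,\theta)$, this equation says that $\mu$ is the product of $dt$ with a fixed measure. So if $(x,t,\theta)\in\supp\mu$, then $x+(s-t)\theta\in\overline G$ for all $s\in I$. When $|I|>\ell(\overline G)$ this is impossible, so $\mathcal M(I)=\{0\}$. The last assertion follows.
\end{proof}

We now allow a rough damping coefficient.

\begin{theorem}\label{scal}
Let $|I|>\ell(\overline G)$ and $a\in L^\infty(I)$. Suppose that $(w_n)$ is bounded in $L^\infty(I;L^2(G))$, that $w_n\wk0$ in $L^2(Q_I)$, and that for some $\varepsilon_n\to0$,
\[
\Big|\int_{Q_I}w_n(\Box\varphi+a\varphi_t)\Big|\le\varepsilon_n\|\varphi\|_*\qquad\text{for all }\varphi\in C_c^\infty(\R^3\times I).
\]
Then $w_n\to0$ in $L^2(Q_I)$.
\end{theorem}

\begin{proof}
Choose $a_k\in C^\infty(\overline I)$ tending to $a$ in $L^2(I)$, and put $\rho_k=\exp(-\frac12\int_{t_0}^ta_k)$. The $\rho_k$ converge uniformly to a positive function, and
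\[
(\Box+a\partial_t)(\rho_k\varphi)=\rho_k\Box\varphi+(a-a_k)\rho_k\varphi_t+(\rho_k''+a\rho_k')\varphi .
\]
For fixed $k$, the sequence $(\rho_k''+a\rho_k')w_n$ tends weakly to $0$ in $L^2(Q_I)$, hence strongly in the dual of $H^1(Q_I)$. Using the $L^\infty(I;L^2(G))$ bound for the middle term, we get
\[
\Big|\int_{Q_I}\rho_kw_n\,\Box\varphi\Big|\le\big(C\|a-a_k\|_{L^2(I)}+\delta_{k,n}\big)\|\varphi\|_*,\qquad\lim_{n\to\infty}\delta_{k,n}=0 .
\]
If $k(n)\to\infty$ slowly enough, $(\rho_{k(n)}w_n)$ is therefore silent. Proposition \ref{prop} gives $w_n\to0$ in $L^2_{\rm loc}(I;L^2(G))$, and the uniform bound takes care of the ends of $I$.
\end{proof}

\section{Proof of the observability estimate}

We argue by compactness and uniqueness, in the manner of \cite{BLR}. Compactness in $\omega$ is not needed, because $\Phi(0)$ is deterministic and one sample path will suffice for a contradiction. The idea of freezing the sample appears, on the control side, in \cite{LW}.

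For a fixed function $a\in L^\infty(0,T)$, let $R_a(t)\Phi^0$ be the solution of $\Phi'=A\Phi-a\Lambda\Phi$ with $\Phi(0)=\Phi^0$. The operators $R_a(t)$ are bounded on each of $\cH$, $D(A)$ and $\cD$. The energy identity gives
\begin{equation}\label{equiv}
C^{-1}\|\Phi^0\|\le\|R_a(t)\Phi^0\|\le C\|\Phi^0\|,
\end{equation}
where $C$ depends only on $T$ and $\|a\|_\infty$. Write $\kappa(t)=\exp\int_0^ta$.

\begin{lemma}\label{equi}
Let $0<T'\le T$. If $\Phi^0\in\cH$ and $(z,y)=R_a(\cdot)\Phi^0$, then $\|\Phi^0\|\le C\|y\|_{L^2(G\times(0,T'))}$.
\end{lemma}

\begin{proof}
By density, assume $\Phi^0\in D(A)$. The curl is injective on $V_0$, and it has closed range by Lemma \ref{comp}. So there is a bounded operator $\mathcal K:L^2(G)^3\to V_0$ with $\mathcal K\curl z=z$ on $V_0$. Then $(\mathcal Ky)_t=-z$, and
\[
\frac d{dt}(z,\mathcal Ky)=(y,\curl\mathcal Ky)-a(z,\mathcal Ky)-\|z\|^2 .
\]
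Multiply by a fixed nonzero $0\le\phi\in C_c^\infty(0,T')$ and integrate. By \eqref{equiv},
\[
c\|\Phi^0\|^2\le\int_0^{T'}\phi\,(\|z\|^2+\|y\|^2)\,dt\le C\|\Phi^0\|\,\|y\|_{L^2(G\times(0,T'))}.\qedhere
\]
\end{proof}

\begin{lemma}\label{uniq}
Let $T>\ell(\overline G)$, $\Phi^0\in\cH$ and $(z,y)=R_a(\cdot)\Phi^0$. If the extensions by zero satisfy $z_t=\curl y-az$ in $\R^3\times(0,T)$, then $\Phi^0=0$.
\end{lemma}

\begin{proof}
The extensions also satisfy $y_t=-\curl z$. Indeed, for $\Phi^0\in D(A)$ we have $z\in H_0(\curl)$, and the general case follows by density.

By compactness, the value of $\ell$ on the closed $\delta$-neighborhood of $\overline G$ tends to $\ell(\overline G)$ as $\delta\to0$. So there is a smooth bounded domain $G'\supset\overline G$ with $\ell(\overline{G'})<T$. Let $\varrho$ be a mollifier with small support, and let $\widehat\Phi=(\varrho*\curl z,\varrho*\curl y)$. This pair and its small spatial translates are smooth in $x$, solenoidal and compactly supported in $G'$, and they solve the same system.

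Suppose that $\widehat\Phi(0)\ne0$. Its translates are linearly independent, as the Fourier transform shows. So we can form linear combinations $(z_n,y_n)$ of the translates of $\widehat\Phi$ whose initial values are orthonormal. By \eqref{equiv} on $G'$, they are bounded in $L^\infty(0,T;L^2(G'))$ and weakly null. They satisfy $\partial_t(\kappa\,\partial_ty_n)=\kappa\Delta y_n$ in $\R^3\times(0,T)$, that is,
\[
\int\kappa y_n\cdot(\Box\varphi+a\varphi_t)=0,\qquad\varphi\in C_c^\infty(\R^3\times(0,T))^3.
\]
Theorem \ref{scal} on $G'$ gives $y_n\to0$ in $L^2$, which contradicts Lemma \ref{equi} on $G'$.

Hence $\widehat\Phi(0)=0$ for all such $\varrho$. The zero extensions of $z(0)$ and $y(0)$ are thus curl free, which means that $z(0),y(0)\in N$. They also belong to $N^\perp$, so they vanish.
\end{proof}

The trace $\nu\times y$ is not controlled by the energy. To remove the noise we therefore subtract scalar Dirichlet waves, whose traces are so controlled.

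\begin{lemma}\label{sw}
For $h\in L^2_{\F}(0,T;L^2(G))$, let $(r,\hat r)$ be the $H_0^1(G)\times L^2(G)$-valued solution of
\[
dr=\hat r\,dt,\qquad d\hat r=\Delta r\,dt+h\,dW,\qquad r(0)=\hat r(0)=0 .
\]
There is $\partial_\nu r\in L^2_{\F}(0,T;L^2(\Gamma))$ such that, for $\psi\in C^\infty(\overline G)$,
\[
d(\hat r,\psi)=\Big[(r,\Delta\psi)+\int_\Gamma\psi\,\partial_\nu r\,d\Gamma\Big]dt+(h,\psi)\,dW,
\]
and
\[
\E\sup_t\big(\|\nabla r\|^2+\|\hat r\|^2\big)+\E\|\partial_\nu r\|_{L^2(\Sigma)}^2\le C\,\E\|h\|_{L^2(Q)}^2 .
\]
\end{lemma}

\begin{proof}
First let $h$ take values in the span of finitely many Dirichlet eigenfunctions, which belong to $\cP$. The identity is then Green's formula. Let $U(t)k$ be the Dirichlet wave with data $(0,k)$. For $k$ in that span, \eqref{Re} with $m=m_0$ gives $\int_0^T\|\partial_\nu U(t)k\|_{L^2(\Gamma)}^2dt\le C\|k\|^2$, with $C$ independent of the span. Since $r(t)=\int_0^tU(t-s)h(s)\,dW(s)$, the bound for $\partial_\nu r$ follows from It\^o's isometry and Fubini's theorem. The other bound follows from Doob's inequality, because the wave group is unitary. The general case is obtained by continuity.
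\end{proof}

\begin{proof}[Proof of Theorem \ref{obs}]
Split a solution of \eqref{adj} as
\[
\Phi=\Phi^\flat+\Phi^\sharp,\qquad\Phi^\flat(t)=R_{a(\cdot,\omega)}(t)\Phi(0).
\]
Then $d\Phi^\sharp=(A\Phi^\sharp-a\Lambda\Phi^\sharp-b\Lambda\Psi)\,dt+\Psi\,dW$ and $\Phi^\sharp(0)=0$. As $e^{tA}$ is unitary, the inequalities of Doob and Gronwall give
\begin{equation}\label{sharp}
\E\sup_t\|\Phi^\sharp(t)\|^2\le C\,\cO(\Phi)^2 .
\end{equation}
By \eqref{equiv} and \eqref{sharp}, it suffices to prove $\|\Phi(0)\|\le C\,\cO(\Phi)$. If this fails, there are solutions $(\Phi_n,\Psi_n)$ with
\[
\|\Phi_n(0)\|=1,\qquad\cO(\Phi_n)\to0,\qquad\Phi_n(0)\wk\Phi^0\ \text{ in }\cH .
\]
Fix $T'$ with $\ell(\overline G)<T'<T$. We pass to subsequences without relabeling, and use only samples for which $a$ and $b$ are bounded.

\emph{Step 1: $\Phi^0=0$.} For $\psi\in C_c^\infty(\R^3)^3$, equations \eqref{adj} and \eqref{green} give
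\[
d(z_n,\psi)=\Big[(y_n,\curl\psi)+\int_\Gamma(\nu\times y_n)\cdot\psi\,d\Gamma-(az_n+bZ_n,\psi)\Big]dt+(Z_n,\psi)\,dW .
\]
Along a subsequence, almost surely,
\[
\sup_t\|\Phi_n^\sharp\|+\|\nu\times y_n\|_{L^2(\Sigma)}+\|Z_n\|_{L^2(Q)}+\sup_t\Big\|\int_0^tZ_n\,dW\Big\|\to0 .
\]
Fix such a sample. Then $\Phi_n(t)\wk R_a(t)\Phi^0$ for every $t$, with a uniform bound. Passing to the limit in the integrated identity shows that $R_a(\cdot)\Phi^0$ satisfies the hypothesis of Lemma \ref{uniq}. Thus $\Phi^0=0$.

\emph{Step 2: the gradient part of $y_n$.} Put $\eta_n=\Pi y_n$ and $\Theta_n=\nu\times(y_n-\eta_n)$. Since $\curl z_n\in J_2$, we have $d(y_n-\eta_n)=(1-\Pi)Y_n\,dW$. By Lemma \ref{comp}, $\Pi$ is bounded on $V$. So $\Theta_n$ is a square integrable martingale in $L^2(\Gamma)^3$, and
\begin{equation}\label{mart}
(T-T')\Theta_n(T')=\E\Big[\int_{T'}^T\nu\times y_n\,dt-\nu\times\bar\eta_n\,\Big|\,\mathcal F_{T'}\Big],\qquad\bar\eta_n=\int_{T'}^T\eta_n\,dt .
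\end{equation}
Split $\bar\eta_n=\bar\eta_n^\flat+\bar\eta_n^\sharp$ according to the splitting of $\Phi_n$. The equation for $z_n$ gives
\begin{align*}
\curl\bar\eta_n^\flat&=z_n^\flat(T)-z_n^\flat(T')+\int_{T'}^Taz_n^\flat\,dt,\\
\curl\bar\eta_n^\sharp&=z_n^\sharp(T)-z_n^\sharp(T')+\int_{T'}^T(az_n^\sharp+bZ_n)\,dt-\int_{T'}^TZ_n\,dW .
\end{align*}
By \eqref{sharp}, $\bar\eta_n^\sharp\to0$ in $L^2(\Omega;J_2\cap H(\curl))$. By \eqref{equiv} and Step 1, $\bar\eta_n^\flat$ is bounded in $J_2\cap H(\curl)$ uniformly in $\omega$, and is weakly null there for almost every $\omega$. Lemma \ref{comp} and dominated convergence now give $\nu\times\bar\eta_n\to0$ in $L^2(\Omega\times\Gamma)$.

By \eqref{mart} and the martingale property, $\sup_{t\le T'}\E\|\Theta_n(t)\|_{L^2(\Gamma)}^2\to0$. Consequently
\begin{equation}\label{step2}
\E\int_0^{T'}\!\!\int_\Gamma|\nu\times\eta_n|^2\,d\Gamma dt\to0,\qquad\|(1-\Pi)y_n(0)\|\to0 .
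\end{equation}
For the second limit, note that $(1-\Pi)y_n(0)$ is curl free with tangential trace $\Theta_n(0)$. It is therefore bounded in $V$, and it is weakly null by Step 1.

\emph{Step 3: a pathwise scalar equation.} We drop the index $n$ for the moment. Apply Lemma \ref{sw} componentwise, obtaining $(r,\hat r)$ from $h=\Pi Y$ and $(q,\hat q)$ from $h=Z$. For $\psi\in C^\infty(\overline G)^3$, set
\[
\zeta=\eta-\hat r+\curl q,\qquad\beta(\psi)=(z-\hat q,\curl\psi)+(r,\Delta\psi).
\]
Since $\eta$ is orthogonal to gradients, \eqref{green} gives
\[
(\curl y,\curl\psi)=(\curl\eta,\curl\psi)=-(\eta,\Delta\psi)+\int_\Gamma(\nu\times\eta)\cdot\curl\psi\,d\Gamma .
\]
Combine this with $d\eta=-\curl z\,dt+\Pi Y\,dW$, the equation for $z$, and Lemma \ref{sw}. The stochastic integrals cancel, and we find
\begin{align*}
\frac d{dt}(\zeta,\psi)&=-\beta(\psi)-\int_\Gamma\partial_\nu r\cdot\psi\,d\Gamma,\\
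\frac d{dt}\beta(\psi)&=-(\zeta,\Delta\psi)-a\beta(\psi)+\mathcal R(\psi),
\end{align*}
where
\[
\mathcal R(\psi)=\int_\Gamma(\nu\times\eta-\partial_\nu q)\cdot\curl\psi\,d\Gamma-(a\hat q+bZ,\curl\psi)-a(\nabla r,\nabla\psi).
\]
By separability, these identities hold almost surely for all $\psi$ at once. For $\varphi\in C_c^\infty(\R^3\times(0,T'))^3$, they imply
\[
\frac d{dt}\Big\{\kappa\big[(\zeta,\varphi_t)+\beta(\varphi)\big]\Big\}=\kappa\Big[(\zeta,\Box\varphi+a\varphi_t)-\int_\Gamma\partial_\nu r\cdot\varphi_t\,d\Gamma+\mathcal R(\varphi)\Big].
\]
Integrating over $I=(0,T')$ and restoring the index, we obtain
\begin{equation}\label{path}
\Big|\int_{Q_I}\kappa\zeta_n\cdot(\Box\varphi+a\varphi_t)\Big|\le C\varepsilon_n\|\varphi\|_*,
\end{equation}
where
\begin{align*}
\varepsilon_n={}&\|\nu\times\eta_n\|_{L^2(\Sigma_I)}+\|\partial_\nu r_n\|_{L^2(\Sigma)}+\|\partial_\nu q_n\|_{L^2(\Sigma)}+\|Z_n\|_{L^2(Q)}\\
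&+\sup_t\big(\|\nabla r_n\|+\|\hat r_n\|+\|\nabla q_n\|+\|\hat q_n\|+\|\Phi_n^\sharp\|\big).
\end{align*}
By \eqref{sharp}, \eqref{step2} and Lemma \ref{sw}, $\E\varepsilon_n^2\to0$.

\emph{Step 4: conclusion.} Pass to a subsequence, and fix one sample for which $\varepsilon_n\to0$ and \eqref{path} holds for all $n$. Then $\zeta_n-\Pi y_n^\flat\to0$ in $L^\infty(I;L^2(G))$. By \eqref{equiv} and Step 1, $\kappa\zeta_n$ is bounded in that space and weakly null in $L^2(Q_I)$. Theorem \ref{scal}, applied to its components, gives $\Pi y_n^\flat\to0$ in $L^2(Q_I)$. Moreover $(1-\Pi)y_n^\flat(t)=(1-\Pi)y_n(0)\to0$ by \eqref{step2}. Hence $y_n^\flat\to0$ in $L^2(Q_I)$, and Lemma \ref{equi} yields $\|\Phi_n(0)\|\to0$. This is a contradiction.
\end{proof}

\section{Controllability}

The passage from observability to controllability is the standard one, as in \cite{LZ,SWY}.

\begin{proof}[Proof of Theorem \ref{main}]
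Let $\mathcal X\subset\mathcal U$ be the subspace of all triples $(Z,Y,y_{\tan})$ arising from solutions of \eqref{adj} with $s=T$. The norm of such a triple is $\cO(\Phi)$. By Theorem \ref{obs}, the formula
\[
\mathcal L(Z,Y,y_{\tan})=\E(X_T,\Phi(T))-(X_0,\Phi(0))
\]
defines a linear functional on $\mathcal X$ of norm at most $C(\|X_0\|^2+\E\|X_T\|^2)^{1/2}$. By the Hahn--Banach and Riesz theorems, it is represented by some $(f,g,u)\in\mathcal U$ with the same norm. For these controls, \eqref{dual} gives $\E\langle X(T)-X_T,\Phi_T\rangle=0$ for all $\Phi_T\in L^2_{\mathcal F_T}(\Omega;\cD)$. Hence $X(T)=X_T$ a.s.
\end{proof}

We finally show that the condition on $T$ cannot be relaxed in general. The proof uses waves concentrated on a ray, an idea that goes back to Ralston \cite{Ra}.

\begin{theorem}\label{neg}
Let $a\in C^\infty([0,T])$ be deterministic and $b\in L^\infty_{\F}(0,T;\R)$.
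\begin{itemize}
\item[(i)] If $G$ is a bounded Lipschitz domain and $T<\ell(G)$, there is a pair $X_0$ of solenoidal fields in $C_c^\infty(G)^3$ that no control in $\mathcal U$ steers to $0$ at time $T$.
\item[(ii)] Let $G=\{x:x_1^2+\frac12x_2^2+x_3^2<1,\ x_2>0\}$. Then $\ell(G)=\ell(\overline G)=2$, and some $X_0\in\cH$ cannot be steered to $0$ at time $T=2$.
\end{itemize}
\end{theorem}

\begin{proof}
If $X_0$ can be steered to $0$, then \eqref{dual} gives
\begin{equation}\label{null}
|(X_0,\Phi(0))|\le C(X_0)\,\cO(\Phi)
\end{equation}
for all solutions of \eqref{adj} with $s=T$. Since $a$ is deterministic, $\Phi=R_a(\cdot)\Phi^0$, $\Psi=0$ is such a solution for every $\Phi^0\in\cD$.

Fix nonparallel unit vectors $\theta,e$, a real nonzero $\alpha\in C_c^\infty(\R^3)$, and an integer $k\ge1$. Put $\alpha_0=\kappa(t)^{-1/2}\alpha(x-t\theta)$, and define $\alpha_1,\dots,\alpha_k$ by
\[
i(2\partial_t+2\theta\cdot\nabla+a)\alpha_{j+1}=(\Box+a\partial_t)\alpha_j,\qquad\alpha_{j+1}(\cdot,0)=0 .
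\]
All the $\alpha_j(\cdot,t)$ are supported in $\supp\alpha+t\theta$. For large $\lambda$, set
\[
\phi=\operatorname{Re}\Big(e^{i\lambda(\theta\cdot x-t)}\sum_{j=0}^k\lambda^{-2-j}\alpha_j\Big),\qquad z^\lambda=\curl(\phi_te),\qquad y^\lambda=-\curl\curl(\phi e).
\]
The transport equations give $(\Box+a\partial_t)\phi=\lambda^{-2-k}\operatorname{Re}\big(e^{i\lambda(\theta\cdot x-t)}(\Box+a\partial_t)\alpha_k\big)$. Hence
\begin{equation}\label{res}
y^\lambda_t+\curl z^\lambda=0,\qquad z^\lambda_t-\curl y^\lambda+az^\lambda=\curl\big((\Box\phi+a\phi_t)e\big),
\end{equation}
and the last term is $O(\lambda^{-k})$ in $C([0,T];H^1)$. Moreover, uniformly in $(x,t)$,
\begin{equation}\label{lead}
(z^\lambda,y^\lambda)=\alpha_0\cos\big(\lambda(\theta\cdot x-t)\big)\,\big(\theta\times e,\ \theta\times(\theta\times e)\big)+O(\lambda^{-1}).
\end{equation}

(i) Since $T<\ell(G)$, we can choose $\theta$ and $\alpha$ with $\supp\alpha+t\theta\subset G$ for $0\le t\le T$. Let $\Phi^\lambda=R_a(\cdot)(z^\lambda,y^\lambda)(0)$. The residual in \eqref{res} belongs to $V_0$, so Duhamel's formula gives
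\begin{equation}\label{duh}
\Phi^\lambda-(z^\lambda,y^\lambda)=O(\lambda^{-k})\quad\text{in }C([0,T];\cD).
\end{equation}
As $y^\lambda$ vanishes near $\Gamma$, it follows that $\cO(\Phi^\lambda)=O(\lambda^{-k})$.

Suppose that \eqref{null} holds for all $X_0$ in the Fr\'echet space of pairs of smooth solenoidal fields supported in $\supp\alpha$. By the Banach--Steinhaus theorem, we may take $C(X_0)=C\|X_0\|_{C^l}$ for some fixed $l$. Choose $k>l$ and $X_0=\Phi^\lambda(0)$. Then $\|\Phi^\lambda(0)\|^2\le C\lambda^{l-k}\to0$, which contradicts \eqref{lead}.

(ii) The domain is convex and $(\pm1,0,0)\in\overline G$. For $x,x'\in\overline G$ we have $x_2x_2'\ge0$, so
\[
|x-x'|^2\le2(x_1^2+x_3^2)+x_2^2+2(x_1'^2+x_3'^2)+x_2'^2\le4 .
\]
Thus $\ell(G)=\ell(\overline G)=2$.

Take $k=1$, $e=(0,1,0)$ and $\theta=(\cos\delta,\sin\delta,0)$ with $0<\delta<\pi/4$. The segment $[-\theta,\theta]$ lies in the full open ellipsoid. Choose $\alpha$ supported so close to $-\theta$ that $\supp\alpha\subset\{x_2<0\}$ and that $\supp\alpha+t\theta$ stays in the ellipsoid for $0\le t\le2$. In the definitions of $z^\lambda$ and $y^\lambda$, replace $\phi$ by the odd function $\phi(x,t)-\phi(x_1,-x_2,x_3,t)$.

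Now $z^\lambda$ and the residual in \eqref{res} vanish on $\{x_2=0\}$, and all fields vanish near the curved part of $\Gamma$. So \eqref{duh} still holds. At $t=0$ only the reflected wave lies in $G$, and \eqref{lead} gives
\[
\|\Phi^\lambda(0)\|^2\to\cos^2\delta\,\|\alpha\|_{L^2(\R^3)}^2 .
\]
On $\{x_2=0\}$ the tangential parts of the two waves add up, so $|\nu\times y^\lambda|\le2|\alpha_0|\sin\delta+O(\lambda^{-1})$. A change of variables gives
\[
\int_0^2\!\!\int_{x_2=0}\alpha(x-t\theta)^2\,dx_1dx_3\,dt\le\frac{\|\alpha\|_{L^2(\R^3)}^2}{\sin\delta}.
\]
Therefore
\[
\limsup_{\lambda\to\infty}\frac{\cO(\Phi^\lambda)^2}{\|\Phi^\lambda(0)\|^2}\le C\sin\delta,
\]
with $C$ independent of $\delta$. If \eqref{null} held for all $X_0\in\cH$, the Banach--Steinhaus theorem would give $\|\Phi(0)\|\le C\,\cO(\Phi)$ for all solutions. Letting $\delta\to0$ shows that this is false.
\end{proof}

\end{document}
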